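# The Dynamic Stochastic Ground Holding Problem with Unequal Flight Times Is Approximation Resistant

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A ground delay program replaces waiting in the air by cheaper waiting on the ground. When all delays are assigned in advance, the best program under uncertain capacity can be found by network flow methods. In this paper, we determine how well the dynamic version can be approximated. The model has one airport, an explicit scenario tree, flights with different flight times that may be reordered, and linear costs with an air-to-ground ratio $r>1$. The policy of never holding a flight costs at most $r$ times the optimum. We prove that, for every fixed $r$, no polynomial-time algorithm guarantees a smaller constant unless P = NP. We also show, unconditionally, that the worst-case integrality gap of the standard linear programming relaxation is exactly $r$. With only $K$ distinct flight times, the ratio $r-(r-1)/K$ is attainable, while for large $K$ it is NP-hard to beat $r-(r-1)K^{-c}$, where $c>0$ is an absolute constant. The hard instances have short queues and end with a long period without spare capacity.

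## 1 Introduction

When weather reduces the landing capacity of an airport, some flights must wait. A flight can wait at its origin or in the air near its destination, and the second option costs more, say $r$ times as much. Since the decision to hold a flight must be made before capacity is known, holding too many flights wastes landing slots and holding too few produces airborne queues.

In the *static* stochastic problem of Richetta and Odoni [1], all delays are fixed at the start of the day. Ball, Hoffman, Odoni and Rifkin [2] showed that an aggregate model of this problem is dual network, so that its linear programming (LP) relaxation has integer optima. Kotnyek and Richetta [3] extended integrality to ground costs that are marginally nondecreasing.

In practice, forecasts improve during the day and programs are revised. Richetta and Odoni [4] introduced a dynamic model on a scenario tree. Mukherjee and Hansen [5] gave the now standard version, in which the delay of a flight can be changed until it departs. Flight times play no role in the static problem, but here they matter: of two flights bound for the same landing slot, the shorter one is released on a later forecast.

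There were reasons to hope that the dynamic problem is tractable as well. Its LP relaxation is very strong in experiments, and Estes and Ball [6] gave a polyhedral explanation of this strength. Ball, Hoffman and Mukherjee [7] proved that a simple rule based on flight distance is optimal in a model where the uncertainty is the time at which the weather clears. NP-hardness is known for broader problems, such as flow management with en route capacities [8] and general stochastic network flows [9]. We know of no earlier published bound on the approximability of the dynamic single-airport model beyond the elementary one: the *passive* policy, which holds nothing, is within a factor $r$ of optimal.

This paper makes three contributions. The first and main one is a proof that, unless P = NP, the passive policy has the best constant worst-case ratio of any polynomial-time algorithm for this model. There are instances in which almost all of the unavoidable delay can be taken on the ground, yet it is NP-hard to tell them from instances in which ground holding saves almost nothing.

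The second contribution is that the worst-case ratio between the integer optimum and the LP optimum is exactly $r$. This statement needs no complexity assumption.

The third contribution is to locate the source of the difficulty. With $K$ distinct flight times, the dual network method gives the ratio $r-(r-1)/K$, and the term $1/K$ cannot be improved beyond a fixed power of $K$ unless P = NP. Fifteen flight times already force a ratio linear in $r$. If flights must instead keep their scheduled order, the problem is dual network for any number of flight times.

The reduction starts from Håstad's theorem on 3-SAT [10] and uses the conflict relation between partial assignments of Feige et al. [11]. Its arrangement in many layers was suggested by the multilayered proof systems of Dinur, Guruswami, Khot and Regev [12] and by the rectangle colorings of Pach and Tardos [13]. The new ingredient is a way of making flights with different flight times commit to answers that other flights can test.

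In Section 2, we formulate the model. In Section 3, we prove the upper and lower bounds. Section 4 treats the integrality gap, fifteen flight times and two tractable cases. Section 5 lists open questions.

## 2 Model Formulation

Time is divided into periods $1,\dots,T$. There are $Q$ scenarios, each with a positive probability. The scenario tree is a sequence of successively finer partitions $\mathcal F_1,\dots,\mathcal F_T$ of the scenarios, where $\mathcal F_t$ describes what is known in period $t$. The landing capacity $M_t$ is a nonnegative integer that is known in period $t$. The input lists the tree and the capacities for every period and scenario.

Flight $f$ has a scheduled arrival period $a_f\le T$ and a flight time $L_f$, with $0\le L_f<a_f$. Let $D_t$ be the number of flights with $a_f=t$. A period of ground delay costs $1$, and a period of airborne delay costs a rational number $r>1$. As in [2], any flights that remain land in an uncapacitated period $T+1$.

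For $a_f\le t\le T$, the variable $x_{f,t}$ equals $1$ if the planned arrival of $f$ is later than $t$. We then say that $f$ is *held at* $t$. The variable $W_t$ is the airborne queue at the end of period $t$. All variables depend on the scenario, and $G_0=W_0=0$. Up to notation, the model of [5] is

$$(DGHP)\qquad \min\ \mathbb E\sum_{t=1}^T (G_t+rW_t) \tag{1}$$

$$G_t=\sum_{f:\,a_f\le t}x_{f,t} \tag{2}$$

$$W_t\ge W_{t-1}+(D_t+G_{t-1}-G_t)-M_t \tag{3}$$

$$x_{f,t+1}\le x_{f,t} \tag{4}$$

$$x_{f,t}\ \text{ is constant on each cell of } \mathcal F_{t-L_f} \tag{5}$$

$$x_{f,t}\in\{0,1\},\qquad W_t\ge0. \tag{6}$$

The term in parentheses in (3) is the number of planned arrivals. Constraint (4) says that a released flight cannot be recalled. Constraint (5) says that a flight arriving at $t$ is released on the information available at its departure.

We call $x$ a *policy* and write OPT for the optimal value. Allowing $0\le x_{f,t}\le1$ gives *fractional policies* and the relaxed value LP.

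It is convenient to work with the backlog $Z_t=G_t+W_t$. When each $W_t$ is as small as possible,

$$Z_t=\max\{G_t,\ Z_{t-1}+D_t-M_t\},\qquad \text{cost}=\mathbb E\sum_t\big(rZ_t-(r-1)G_t\big). \tag{7}$$

Let $B_t$ be the backlog of the passive policy $x=0$, and let $C=\mathbb E\sum_tB_t$. By (7), every fractional policy has $Z_t\ge B_t$, so $C$ is the delay that cannot be avoided. The passive policy takes all of it in the air. Hence

$$C\le \mathrm{LP}\le\mathrm{OPT}\le rC. \tag{8}$$

## 3 Theoretical Results

In this section, we first improve on (8) when there are few flight times. We then show that the improvement disappears as their number grows.

**Theorem 3.1** *If there are at most $K$ distinct flight times, a policy of cost at most $\big(r-\frac{r-1}{K}\big)\mathrm{LP}$ can be found in polynomial time.*

PROOF: Group the flights into classes by flight time. Let $G^i_t$ and $D^i_t$ be the contributions of class $i$ to $G_t$ and $D_t$. If the class has flight time $L$, then $G^i_t$ is constant on the cells of $\mathcal F_{t-L}$, and

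$$0\le G^i_t\le G^i_{t-1}+D^i_t. \tag{9}$$

Conversely, integer values with these properties are realized by releasing the class in scheduled order.

Suppose that only class $i$ may be held. We then minimize $\mathbb E\sum_t(rZ_t-(r-1)G^i_t)$ subject to (9), $Z_t\ge G^i_t$ and $Z_t\ge Z_{t-1}+D_t-M_t$. Each constraint bounds a variable or a difference of two variables. As in [2], the matrix is dual network, and an integer optimum can be found in polynomial time. We solve this problem for each class and keep the best solution.

Let an optimal fractional policy have expected total ground delay $g$ and airborne delay $w$. Some class contributes at least $g/K$. Its values $G^i_t$, together with the backlog of the fractional policy, are feasible for the problem of that class. Their cost is at most

$$r(g+w)-(r-1)\frac gK\le\Big(r-\frac{r-1}K\Big)(g+rw).\qquad\square$$

**Theorem 3.2** *Fix $0<\varepsilon<1$, $\delta>0$ and $r>1$. It is NP-hard to distinguish instances of $(DGHP)$ with*

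$$\mathrm{OPT}\le(1+\delta)\,C$$

*from instances with*

$$\mathrm{OPT}\ge\big(r-(r-1)\varepsilon\big)\,C .$$

*This holds for instances with $C>0$, equally likely scenarios and at most $(8/\varepsilon)^{600}$ distinct flight times.*

**Corollary 3.3** *Fix $r>1$ and assume P ≠ NP.*

*(a) No polynomial-time algorithm for $(DGHP)$ has a constant approximation ratio smaller than $r$.*

*(b) No polynomial-time algorithm always obtains a fixed positive fraction of the possible saving $rC-\mathrm{OPT}$.*

*(c) For all sufficiently large $K$, no polynomial-time algorithm has a constant ratio smaller than $r-(r-1)K^{-1/700}$ on instances with at most $K$ flight times.*

PROOF: Both $C$ and the cost of a given policy can be computed in polynomial time. For (a) and (b), take $\varepsilon$ and $\delta$ small in Theorem 3.2. For (c), take $\varepsilon=8K^{-1/600}$ and $\delta$ small. □

The rest of the section proves Theorem 3.2. We use the following consequence of Håstad's theorem [10]. Given a formula with $m$ clauses, each on three distinct variables, it is NP-hard to distinguish the case that it is satisfiable from the case that every assignment satisfies at most $0.9m$ clauses. In the second case we call the formula *far*.

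The idea is as follows. The day contains long stretches in which one aircraft may have to wait. Several flights could take this wait on the ground. A flight scheduled earlier must be held for longer, but it has a shorter flight time and therefore knows more. Choosing among these flights amounts to answering a question about the formula. The stretches are arranged at many time scales, and inconsistent answers at two scales cause a landing slot to be lost.

The construction has integer parameters $k\ge1$ and $H,\lambda\ge2$, which do not depend on the formula. We put

$$N=m^k,\qquad q=7^k,\qquad S_j=q\lambda^{j+2}\quad(1\le j\le H).$$

**Questions and claims.** A *question* is an ordered $k$-tuple of clauses. An *answer* gives each of these clauses one of its seven satisfying local assignments. We number the questions by $\mathbb Z_N$, and the answers to each question by $\mathbb Z_q$. A *claim* is a question together with an answer.

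Two claims *conflict* if one gives some variable the value true and the other gives it the value false. A claim is *compatible* with a set $F$ of claims if it conflicts with no member of $F$. Let $\kappa(F)$ be the fraction of clauses that occur in no question of $F$.

**Lemma 3.4** *At most $(1-\kappa(F))^kN$ questions occur in $F$. If the formula is far, at most $(0.9+7\kappa(F))^kN$ claims are compatible with $F$.*

PROOF: The first statement is immediate. For the second, choose an assignment that gives each variable mentioned in $F$ one of the values that $F$ gives it. On a clause that occurs in $F$, a compatible claim must agree with this assignment. This leaves at most one local assignment, and none if the clause is unsatisfied. Each other clause allows at most seven. So each of the $k$ positions of a compatible claim can be filled in at most $0.9m+7\kappa(F)m$ ways. □

**The schedule.** We define *blocks* and *segments* of levels $1,\dots,H$. They are intervals of periods.

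- A block of level $j$ consists of one *idle* period, then $q$ segments of level $j$, and then a *stretch*. The segments are numbered $q,q-1,\dots,1$ in order of time. The part before the stretch is the *lead-in*.
- A segment of level $j$ begins with one period, its *gate*. If $j>1$, the gate is followed by $NS_{j-1}$ blocks of level $j-1$. These are labeled by the pairs $(v,s)\in\mathbb Z_N\times\{1,\dots,S_{j-1}\}$. We call $s$ the *tag* of the block.

The *window* consists of $NS_H$ blocks of level $H$, labeled in the same way. We regard it as the only segment of level $H+1$, although it has no gate.

Let $n_j$ be the number of blocks of level $j$, and put $\Lambda=(q+1)Hn_1$. Each stretch of level $j$ has $\Lambda\lambda^j/n_j$ periods. This is an integer because $n_j$ divides $n_1$.

Let $U$ be the length of the window, and let $t_0=(H(q+1)+1)U$. The window occupies periods $t_0+1,\dots,t_0+U$. It is followed by a *tail* of $\lceil r\rceil QHU$ periods, where $Q$ is the number of scenarios defined below.

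One flight is scheduled to arrive at each gate, and we call it the flight of that segment. In addition, $H$ *filler* flights are scheduled in every period after $t_0$. There are no other flights.

**The scenario tree.** The following data are drawn for each level $j$, independently across levels.

- Two shifts $\sigma_j\in\mathbb Z_N$ and $\tau_j\in\mathbb Z_q$, and a set $I_j$ of $q\lambda^2$ tags out of $S_j$. These three are uniform and independent.
- Lists $J_{j,1},\dots,J_{j,q}$, each made of $\lambda$ independent uniform draws from $I_j$.

A scenario is an outcome of all these draws, so the scenarios are equally likely.

A block $(v,s)$ of level $j$ is *selected* if $s\in I_j$. Its question is $v+\sigma_j$, and its segment number $\alpha$ carries the claim $(v+\sigma_j,\alpha+\tau_j)$. That segment is *audited* if $s$ occurs in $J_{j,\alpha}$. Exactly a fraction $\lambda^{-j}$ of the level-$j$ blocks in each segment of level $j+1$ are selected. Hence the selected stretches of each level have total length $\Lambda$.

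The data are revealed in $H(q+1)$ announcements, level by level, starting with level 1. Within level $j$, the triple $(\sigma_j,\tau_j,I_j)$ comes first, followed by $J_{j,1},\dots,J_{j,q}$. Announcement number $i$ is made in period $iU+1$.

If a flight has flight time $t_0-iU$, then its decisions for all periods of the window may depend on exactly the first $i$ announcements. We take $i=0$ for fillers, and $i=(j-1)(q+1)+\alpha$ for the flight of a segment of level $j$ and number $\alpha$. Thus:

> (I) Throughout the window, this flight knows the data of all lower levels, the triple $(\sigma_j,\tau_j,I_j)$, and the lists $J_{j,\beta}$ with $\beta<\alpha$. It knows nothing else. Fillers know nothing.

There are $Hq+1$ distinct flight times.

**The capacities.** A period is a *clash* if it is the gate of an audited segment and lies inside an audited segment of higher level that carries a conflicting claim.

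For $t$ in the window, count the selected blocks that contain $t$, omitting a block whose own idle period is $t$. Subtract one if $t$ is a clash, and call the result $b_t$. Outside the window, put $b_t=0$. Then $0\le b_t\le H$. For $t>t_0$, set

$$M_t=D_t+b_{t-1}-b_t\ \ge 0. \tag{10}$$

These capacities are known in time, since all announcements are made by period $t_0$. The capacities up to $t_0$ meet no traffic. They may be used to encode the announcements, so that the tree is the one generated by the capacities.

For fixed $k,H,\lambda$ and $r$, the numbers of scenarios, periods and flights are polynomial in $m$, and the instance can be built in polynomial time.

Let $o_t$ be the number of selected blocks whose lead-in contains $t$, and let $\Delta=\mathbb E\sum_to_t$. We call a policy *safe* if $G_t\le b_t$ throughout the window in every scenario. For any policy, we write $\Gamma=\mathbb E\sum_{t\in\text{window}}G_t$.

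**Lemma 3.5**

*(a) We have $B_t=b_t$, $\ H\Lambda\le C\le H\Lambda+\Delta$, and $\Delta\le H\Lambda/(\lambda-1)$.*

*(b) An integer policy that is not safe costs at least $rC$. A safe policy, integer or fractional, costs at least $rC-(r-1)\Gamma$, with equality if it holds nothing in the tail.*

PROOF: By (7) and (10), for $t>t_0$,

$$Z_t-b_t=\max\{G_t-b_t,\ Z_{t-1}-b_{t-1}\}. \tag{11}$$

Taking $G=0$ gives $B_t=b_t$. The stretches are disjoint and contain no gates. So $b_t\ge1$ on every selected stretch, and $b_t$ is at most $o_t$ plus the indicator of the selected stretches. This gives the bounds on $C$.

The lead-ins of level $j$ consist of all stretches of lower levels and at most $(q+1)Hn_1=\Lambda$ idle periods and gates. Their total length is at most

$$\Lambda(1+\lambda+\dots+\lambda^{j-1})\le\frac{\Lambda\lambda^j}{\lambda-1}.$$

Each is selected with probability $\lambda^{-j}$. Summing over $j$ bounds $\Delta$.

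If an integer policy is not safe, then by (11) some scenario has $Z_t\ge1$ throughout the tail. This costs at least $\lceil r\rceil HU\ge rC$ in expectation. A safe policy has $Z_t=b_t$ in the window, so its cost there is $rC-(r-1)\Gamma$. Its cost in the tail is nonnegative, and is zero if it holds nothing there. □

**Lemma 3.6** *If the formula is satisfiable, then $\mathrm{OPT}\le\big(1+2(r-1)/\lambda\big)C$.*

PROOF: Fix a satisfying assignment, and call a claim *true* if it agrees with this assignment. Each block has exactly one segment with a true claim. Let $\alpha$ be its number. If the block is selected and none of its segments numbered below $\alpha$ is audited, hold the flight of segment $\alpha$ from its gate to the end of the block. Hold nothing else. By (I), this is a policy.

Suppose that the flight chosen for a block is held during an audited segment $\beta$ of that block. Then $\alpha\ge\beta$, since the flight is already scheduled, and $\alpha\le\beta$ by the rule above. So segment $\beta$ carries a true claim. True claims do not conflict. At a clash, therefore, at least one of the two blocks involved has no flight held. Every selected block has at most one flight held, and none in its idle period. Hence the policy is safe.

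The tag of a selected block occurs in one of the lists of its level with probability at most $q\lambda/(q\lambda^2)=1/\lambda$. By Lemma 3.5(a),

$$\Gamma\ge(1-1/\lambda)H\Lambda\ge(1-1/\lambda)^2C\ge(1-2/\lambda)C.$$

Now apply Lemma 3.5(b). □

**The structure of safe policies.** Fix a safe integer policy. In a given scenario, we call a segment *used* if its flight is held at the first period of the stretch of its block. By (4), the flight is then held at every period from its gate up to that one.

For each segment $u$ we define a set $F(u)$ of claims, which is empty at level 1. For $u$ of level $j+1$, the set $F(u)$ is the union of

- the claims of all audited and used segments of the level-$j$ blocks in $u$, and
- the sets $F(u')$ for all segments $u'$ of the *unselected* level-$j$ blocks in $u$.

By (I), the set $F(u)$ depends only on the data of the levels below that of $u$.

For each $j\le H$, we consider the following random choice. Take a segment $u^+$ of level $j+1$ and a value $v\in\mathbb Z_N$, uniformly and independently of each other and of the scenario. Then take $s$ uniformly from $I_j$. Let $w$ be the block $(v,s)$ in $u^+$. Thus $w$ is a random selected block of level $j$. Let $y_j$ be the probability that $w$ has a used segment.

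**Lemma 3.7**

*(a) A block has at most one used segment, and has none unless it is selected.*

*(b) The claim of a used segment $u$ is compatible with $F(u)$.*

*(c) We have $\Gamma\le\Lambda\sum_jy_j+2\Delta$.*

*(d) With probability at most $1/\lambda$, the block $w$ has a used segment while its question does not occur in $F(u^+)$.*

PROOF: (a) Change the data of the higher levels so that no larger block containing the given block is selected. By (I), this does not change which of its segments are used. On its stretch we now have $b_t=1$ if the block is selected, and $b_t=0$ otherwise. Safety gives the result.

(b) Let $u$ have level $j$ and number $\alpha$, and suppose that its claim conflicts with a member of $F(u)$. That member is carried by an audited and used segment $u_0$ inside $u$. By the definition of $F$, the block of $u_0$ is the only selected block inside $u$ that contains the gate $t$ of $u_0$.

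By (a), the block of $u$ is selected. We may therefore change $J_{j,\alpha}$ so that $u$ is audited. We also change the higher levels so that no larger block containing it is selected. By (I), both $u$ and $u_0$ remain used, and their claims are unchanged. Now $t$ is a clash that lies in exactly two selected blocks, so $b_t=1$. But the flights of $u$ and $u_0$ are both held at $t$. This contradicts safety.

(c) If $o_t\ge1$, then $G_t\le b_t\le1+o_t\le2o_t$. Such periods contribute at most $2\Delta$.

Now let $o_t=0$ and $G_t>0$. Then $t$ lies in the stretch of a selected block, say of level $j$. No larger block containing it is selected, and $G_t=1$. We claim that the flight held at $t$ belongs to a segment of this block.

The flight cannot be scheduled at or before the idle period of the block, because $b=0$ in that period. Nor can it be a filler or a flight of lower level. By (I), such a flight would also be held at $t$ in a scenario that has the same data below level $j$ and no selected block containing $t$. In that scenario $b_t=0$.

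So the block has a used segment. The stretches of the level-$j$ blocks with a used segment have expected total length $y_j\Lambda$. This proves (c).

(d) Fix $u^+$ and $v$. Let $Y_\alpha$ be the fraction of tags $s\in I_j$ for which segment $\alpha$ of block $(v,s)$ in $u^+$ is used. Say that list $\alpha$ *hits* if it contains such a tag. Let $h_\alpha$ be the indicator that none of the lists $1,\dots,\alpha$ hits, with $h_0=1$. If any list hits, the question $v+\sigma_j$ occurs in $F(u^+)$. It therefore suffices to bound $\mathbb E[h_q\sum_\alpha Y_\alpha]$.

By (I), $Y_\alpha$ is determined before list $\alpha$ is drawn. Given the earlier data, this list misses with probability $(1-Y_\alpha)^\lambda$. For $0\le y\le1$ we have $\lambda y(1-y)^\lambda\le1-(1-y)^\lambda$, since the left side is at most the probability of exactly one success in $\lambda$ trials. Hence

$$\mathbb E[h_qY_\alpha]\le\mathbb E[h_\alpha Y_\alpha]=\mathbb E\big[h_{\alpha-1}Y_\alpha(1-Y_\alpha)^\lambda\big]\le\tfrac1\lambda\,\mathbb E[h_{\alpha-1}-h_\alpha].$$

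The sum over $\alpha$ is at most $1/\lambda$. □

PROOF OF THEOREM 3.2: Let $\eta=\varepsilon/8$, and choose

$$k=\lceil140\ln(1/\eta)\rceil,\qquad H=\lceil q/\eta^2\rceil,\qquad \lambda\ge\max\{1+1/\eta,\ 2(r-1)/\delta\}.$$

Then $q\le7\eta^{-273}$, and the number of flight times is $Hq+1\le3q^2/\eta^2\le\eta^{-600}$. If the formula is satisfiable, Lemma 3.6 gives $\mathrm{OPT}\le(1+\delta)C$.

Suppose that the formula is far. By Lemma 3.5(b), it suffices to show that every safe integer policy has $\Gamma\le\varepsilon C$.

Call a segment $u$ *rich* if $\kappa(F(u))\le1/140$, and *poor* otherwise. Since $0.95^k\le(139/140)^k\le\eta$, Lemma 3.4 has two consequences:

- If $u$ is rich, at most $\eta N$ claims are compatible with $F(u)$.
- If $u$ is poor, at most $\eta N$ questions occur in $F(u)$.

Fix $j$, and choose $u^+$ and $w$ as before. Let $z$ be the fraction of the level-$j$ segments in $u^+$ that are poor. It depends only on $u^+$ and on the data below level $j$. Put

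$$e_j=\mathbb E\big[z\cdot\mathbf 1\{u^+\text{ is rich}\}\big].$$

If $w$ has a used segment, at least one of the following four events occurs.

1. *Some rich segment of $w$ is used.* The position of $w$ and the sets $F(u)$ of its segments are independent of $(\sigma_j,\tau_j)$. Given these, the claim of each segment is uniform over all $Nq$ claims. By Lemma 3.7(b), the event has probability at most $q\cdot\eta N/(Nq)=\eta$.

2. *We have $z<\eta/q$, and some segment of $w$ is poor.* Given $u^+$ and the data below level $j$, the block $w$ is uniform among the level-$j$ blocks of $u^+$, because $I_j$ is uniform. Its expected number of poor segments is $qz$. So the event has probability at most $\eta$.

3. *We have $z\ge\eta/q$, and $u^+$ is rich.* By Markov's inequality, this has probability at most $qe_j/\eta$.

4. *The block $w$ has a used segment, and $u^+$ is poor.* Given $u^+$ and the scenario, the question of $w$ is uniform. So the probability that $u^+$ is poor and this question occurs in $F(u^+)$ is at most $\eta$. By Lemma 3.7(d), the event has probability at most $\eta+1/\lambda\le2\eta$.

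Therefore

$$y_j\le4\eta+\frac q\eta\,e_j. \tag{12}$$

It remains to show that the numbers $e_j$ have a small sum. Let $\rho_j$ be the probability that a uniformly chosen segment of level $j$ is poor. Then $\rho_j=\mathbb Ez$, and $\rho_{j+1}$ is the probability that $u^+$ is poor.

If $u^+$ is poor, then so is every segment $u'$ of an unselected level-$j$ block in $u^+$, since $F(u')\subseteq F(u^+)$. In that case $z\ge1-\lambda^{-j}$. It follows that

$$e_j\le\rho_j-(1-\lambda^{-j})\rho_{j+1}\le\rho_j-\rho_{j+1}+\lambda^{-j}.$$

Summing over $j$ gives $\sum_je_j\le2$. By (12),

$$\sum_jy_j\le4\eta H+2q/\eta\le6\eta H.$$

Lemmas 3.7(c) and 3.5(a) now give $\Gamma\le6\eta H\Lambda+2\eta H\Lambda\le\varepsilon C$. □

## 4 Examples and Special Cases

Two particular cases of the construction deserve separate statements. The first gives explicit instances on which the relaxation is as weak as (8) allows.

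**Theorem 4.1** *For every $r>1$, the supremum of $\mathrm{OPT}/\mathrm{LP}$ over instances of $(DGHP)$ with $\mathrm{LP}>0$ is $r$.*

PROOF: The upper bound is (8). For the lower bound, take the formula consisting of all eight clauses on three variables. Every assignment satisfies exactly seven of them, so the formula is far. With the parameters in the proof of Theorem 3.2, we have $\mathrm{OPT}\ge(r-(r-1)\varepsilon)C$.

Define a fractional policy as follows. For each selected block and each $\alpha$, hold $1/q$ of the flight of segment $\alpha$ from its gate to the end of the block, unless a segment of the block numbered below $\alpha$ is audited. This rule respects (I).

Each selected block contributes at most $1$ to $G_t$, and nothing in its idle period. During one of its audited segments it contributes at most $1/q$. The two blocks of a clash thus contribute at most $2/q\le1$ together, and the policy is safe.

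As in Lemma 3.6, we get $\Gamma\ge(1-2/\lambda)C$, and so $\mathrm{LP}\le(1+\delta)C$. Let $\varepsilon$ and $\delta$ tend to zero. □

Theorem 3.2 uses a very large number of flight times. A ratio linear in $r$ appears much sooner.

**Theorem 4.2** *Fix $r>1$. Unless P = NP, no polynomial-time algorithm has a constant ratio smaller than $1+(r-1)/150$ on instances with at most 15 distinct flight times.*

PROOF: Take $k=1$ and $H=2$, so that $Hq+1=15$. Let the formula be far, and fix a safe integer policy. Let $\bar\kappa$ be the expectation of $\kappa(F(u))$ for a uniformly chosen segment $u$ of level 2.

Lemma 3.7(d) gives $y_1\le1-\bar\kappa+1/\lambda$. Each segment of a random selected block of level 2 carries a uniform claim, independent of its set $F(u)$. So Lemmas 3.7(b) and 3.4 give $y_2\le\min\{1,\ 0.9+7\bar\kappa\}$. Considering the cases $\bar\kappa\ge1/70$ and $\bar\kappa<1/70$ separately, we obtain

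$$y_1+y_2\le2-\tfrac1{70}+\tfrac1\lambda.$$

For $\lambda\ge10^4$, Lemmas 3.7(c) and 3.5(a) yield $\Gamma\le\frac{149}{150}C$. Hence $\mathrm{OPT}\ge(1+(r-1)/150)C$. For satisfiable formulas, Lemma 3.6 makes $\mathrm{OPT}/C$ as close to $1$ as desired once $\lambda$ is large. □

We next describe two situations in which the difficulty disappears.

The first is heavy congestion. Take an optimal fractional policy and round each class total $G^i_t$ down to an integer. This preserves (9) and does not increase $Z_t$. By (7), the resulting policy costs at most $\mathrm{LP}+(r-1)KT$. The relaxation is therefore nearly exact when the average backlog is large compared with $(r-1)K$. Our hard instances have a passive backlog of at most $H$, so they do not contradict the computational experience discussed in [6].

The second is an equity rule. Number the flights $1,\dots,n$ in order of scheduled arrival, and put $x_{f,t}=1$ for $t<a_f$. A policy is *first scheduled, first served* if $x_{f,t}\le x_{f+1,t}$ for all $f<n$ and all $t$.

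**Theorem 4.3** *For arbitrary flight times, an optimal first scheduled, first served policy can be found in polynomial time from a dual network linear program.*

PROOF: For each scenario, introduce variables $\ell_{f,t}\in[0,1]$, with $\ell_{f,0}=1$ and

$$\ell_{f,t}\ge x_{f,t},\qquad \ell_{f+M_t,\,t}\ge\ell_{f,t-1}\quad\text{whenever } f+M_t\le n.$$

Let $x$ be an integer first scheduled, first served policy, and let $X_t$ be its number of planned arrivals up to period $t$. The number of landings up to $t$ satisfies $V_t=\min\{X_t,\ V_{t-1}+M_t\}$, with $V_0=0$. By induction, the least feasible $\ell$ has $\ell_{f,t}=1$ exactly when $f>V_t$. Hence $Z_t=\sum_{f:\,a_f\le t}\ell_{f,t}$.

The cost (7) is thus linear in $(x,\ell)$, with nonnegative coefficients on $\ell$. We impose (5) by identifying variables. Every remaining constraint bounds a variable or a difference of two variables, so the LP has an integer optimum. □

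## 5 Conclusion

The static stochastic ground holding problem can be solved exactly because of its dual network structure. In the dynamic problem, this structure survives if all flight times are equal or if flights keep their scheduled order. Once flights with many different flight times may be reordered, the worst case is as bad as it could be. The relaxation can be off by a factor arbitrarily close to $r$, and unless P = NP no efficient algorithm has a better constant guarantee than never holding a flight.

These are worst-case statements about artificial instances, and we report no computational experiments. The following questions remain open.

- **The number of flight times.** The best ratio lies between $r-(r-1)K^{-1/700}$ and $r-(r-1)/K$ for large $K$, assuming P ≠ NP. We have not tried to optimize the exponent.
- **Very few flight times.** For $2\le K\le14$, we do not know whether the best ratio must grow linearly with $r$.
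- **Spare capacity.** Our instances end with a long saturated period, which makes one lost slot very expensive. It would be useful to know what guarantee is possible if backlogs can always be cleared quickly.

Finally, the model can be read as an inventory system, as was noted for the static case in [2]. Items wait in cheap storage at their suppliers or in expensive storage at a shared processor of random capacity. The results above apply to such a system when the suppliers have different lead times.
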